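# Exact Hypergraph Cuts using Sweeps and Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motif-based clustering methods usually either compress the motif hypergraph into an adjacency matrix, which biases its cuts, or keep a flow on every hyperedge, which can take far more memory than the network itself. We give an exact method that keeps only an ordering of the nodes between rounds. Each round evaluates one sweep, draws random hyperedges for each nonzero of the motif matrix, and reorders the nodes by solving a randomly perturbed problem on the sample. For $n$ nodes, total integer weight $W$, and arbitrary submodular splitting functions, $O(\log W)$ rounds give an exact minimum $s$–$t$ cut, whatever the size of the hyperedges. More generally, $p$ passes over the hyperedges suffice while storing $\mathrm{poly}(n,\log W)\cdot W^{2/(p+1)}$ of them, and we prove that the exponent $2/(p+1)$ is optimal for every fixed $p$. The method can be made strongly local, and for homomorphisms of trees and cycles it runs without listing the motif instances.

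## 1 Introduction

Higher-order clustering measures a set of nodes by the number of motif instances it splits. The instances form a hypergraph that can be enormous: a motif on $k$ nodes may have on the order of $n^k$ instances in a graph on $n$ nodes. The usual remedy is the motif adjacency matrix (Benson et al., 2016), which records how many instances contain each pair of nodes. This matrix has at most $n^2$ entries, but it charges $j(k-j)$ for an instance with $j$ nodes on one side. For $k>3$, it optimizes the wrong objective.

Ibrahim and Gleich (2020) avoid this bias with HG-CRD, which runs the capacity releasing diffusion of Wang et al. (2017) directly on the hyperedges. They propose doing the same for the flow-based cut improvement methods, and Veldt et al. (2020) give such a method. These algorithms optimize the true objective, but they store every hyperedge they explore. Their memory is proportional to the motif volume.

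We ask whether that cost is necessary. Suppose we can regenerate the hyperedges a few times, or count and sample them, but can store little more than the motif matrix. Can we still find the exact optimum? We show that we can, and we determine the trade-off between passes and memory up to a fixed polynomial in $n$ and $\log W$.

Let $N\le n^2$ be the size of the motif matrix and $W$ the total hyperedge weight. Our contributions are as follows.

- We find an exact minimum cut, for any submodular splitting functions, in $O(\log W)$ rounds that each sample $O(k^4N\log(nW))$ hyperedges (Theorem 2).
- We give a $p$-pass algorithm that stores $O(k^4N\,W^{2/(p+1)}\log(nW))$ hyperedges (Theorem 3). For example, an unweighted simple hypergraph of fixed rank needs $n^{2+\varepsilon}$ memory and a constant number of passes.
- We prove that $p$ passes require $\Omega(W^{2/(p+1)}/n^2)$ bits, even for the standard all-or-nothing cut (Theorem 4).
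- We give a strongly local version and a version for implicitly given motif hypergraphs (Section 5).

## 2 Related Work

### 2.1 Motif Matrices and Sparsifiers

Benson et al. (2016) and Li and Milenkovic (2017) reduce a hypergraph to a weighted graph, with a distortion that grows with $k$. Hypergraph sparsifiers preserve all-or-nothing cuts within $1+\varepsilon$ using $\tilde O(n/\varepsilon^2)$ hyperedges (Chen et al., 2020), and they can be built in one pass (Cohen-Addad et al., 2025). Kapralov et al. (2022) sparsify motif cuts without listing the instances. None of these methods is exact. To make a sparsifier exact one would take $\varepsilon$ near $1/W$, and its size bound would then exceed the input.

### 2.2 Exact Hypergraph Cuts

Lawler (1973) reduces a hypergraph $s$–$t$ cut to a maximum flow with a gadget for every hyperedge, and Veldt et al. (2022) extend this to other splitting functions. General submodular minimization stores no hyperedges, but the cutting plane method of Lee et al. (2015) uses $\tilde O(n)$ successive subgradients, hence $\tilde O(n)$ passes or $\tilde O(n^2)$ evaluations.

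The closest work is by Axiotis et al. (2021). They store a flow on each hyperedge, approximate its residual function by a directed graph following Devanur et al. (2013), and converge in $\tilde O(k^2)$ iterations. It appears that their method could save memory by replaying the stored graph flows on every hyperedge. This would take one pass per iteration.

### 2.3 Multi-Pass Algorithms

Exact selection among $m$ numbers takes about $m^{1/p}$ memory in $p$ passes (Munro and Paterson, 1980). Sampling in the style of Clarkson (1995) gives similar trade-offs for linear programs, with a number of passes that grows with the dimension (Assadi, Karpov and Zhang, 2019). For graphs, Karger and Levine (2002) find exact flows by sampling residual networks. Assadi, Chen and Khanna (2019) prove pass lower bounds for weighted $s$–$t$ cuts, but a graph always fits in $n^2$ words. Hypergraphs raise the question of what happens above that threshold.

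### 2.4 How our contribution differs

We keep no flow on the hyperedges, and our number of rounds depends only on $W$ and the memory available. Several ingredients are borrowed. Combining an exact gradient with a sampled correction is variance reduction (Johnson and Zhang, 2013). Our noise is a form of objective perturbation from differential privacy (Chaudhuri et al., 2011), used on the principle that stability implies generalization (Bousquet and Elisseeff, 2002). The new step is a coupling showing that noise on *pairs* of nodes can hide an entire sampled hyperedge.

The lower bound combines pointer chasing (Nisan and Wigderson, 1993; Guha and McGregor, 2009), geometrically weighted layers (Assadi, Chen and Khanna, 2019), and a Hadamard encoding like the one Cheng et al. (2024) use for cut sketches.

## 3 Hypergraph Cut Objectives

Let $H=(V,\mathcal E)$ have $n$ nodes and rank $k\ge 2$, where the rank is the largest hyperedge size. Parallel hyperedges are allowed. Each hyperedge $e$ has a **splitting function** $f_e:2^e\to\mathbb Z_{\ge0}$ that is submodular and has $f_e(\emptyset)=f_e(e)=0$. We write $f_e(S)$ for $f_e(S\cap e)$, and $z(S)=\sum_{v\in S}z(v)$ for a vector $z$. Given integer node weights $w$, we minimize
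$$F(S)=w(S)+\sum_{e\in\mathcal E}f_e(S).$$
Every sum of integer submodular functions has this form up to a constant.

The **weight** of $e$ is $\omega_e=\max f_e$, and $W\ge1$ is a known upper bound on $\sum_e\omega_e$. The **all-or-nothing** function charges $\omega_e$ whenever $e$ is split; this gives the motif cut. A node with $|w(v)|>W$ has a forced side, so we may assume $|w(v)|\le W+1$, and $s$–$t$ cuts are a special case.

The degree of $v$ is $d(v)=\sum_{e\ni v}\omega_e$, and $\mathrm{vol}(S)=d(S)$. The **matrix size** $N$ is $n$ plus the number of ordered pairs of distinct nodes that share a hyperedge. A pair $(u,v)$ **enters** $S$ if $u\notin S$ and $v\in S$. For a matrix $A$, we write $A[S]$ for the sum of its entries over the pairs entering $S$.

## 4 An Exact Algorithm for Hypergraph Cuts via Sweeps

### 4.1 Node and pair variables

Fix an ordering $\pi$ of $V$. The **greedy vector** of $e$ has entries $r_e^\pi(v)=f_e(P\cup\{v\})-f_e(P)$, where $P$ is the set of nodes before $v$. The **slack** of $e$ is
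$$s_e^\pi(S)=f_e(S)-r_e^\pi(S).$$
It is submodular, vanishes on prefixes of $\pi$, and is nonnegative (Edmonds, 1970). It is at most $2\omega_e$, because $-r_e^\pi(S)=r_e^\pi(e\setminus S)\le f_e(e\setminus S)$. Put
$$g=w+\sum_e r_e^\pi,\qquad \Phi_\pi(S)=\sum_e s_e^\pi(S),\qquad\text{so that}\quad F(S)=g(S)+\Phi_\pi(S).$$
The entries of $g$ are the differences of $F$ between consecutive prefixes, so computing $g$ is one sweep. Our potential is $\Phi_\pi(S^*)\le 2W$, where $S^*$ is a fixed, unknown minimizer.

For distinct $u,v\in e$, define
$$C_e(u,v)=\min\{s_e^\pi(S): u\notin S,\ v\in S\}.$$
This is positive only if $u$ precedes $v$. As **capacities** we may use any nonnegative integers $c_e(u,v)$, supported on pairs in $e$, such that
$$c_e\ge C_e\qquad\text{and}\qquad c_e[S]\le k^2s_e^\pi(S)\quad\text{for all }S. \tag{1}$$
The default choice $c_e=C_e$ satisfies (1). The **ordered motif matrix** is $A=\sum_e c_e$. For all-or-nothing functions,
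$$C_e(u,v)=\omega_e\big(\mathbb 1[u\text{ is first in }e]+\mathbb 1[v\text{ is last in }e]\big).$$

Each round computes integer **labels** $x\in\{0,\dots,h\}^V$, where $h=3(n+1)$. Let $\pi_x$ order the nodes by decreasing label, with ties broken by $\pi$. The labels divide $[0,h]$ into at most $n+1$ intervals, so one has length at least 3. Let $T_x$ be the set of nodes whose label is at least the upper end of the lowest such interval.

Finally, the **offset** $o_e(v)$ is $1/k$ times the number of nodes of $e$ after $v$ in $\pi$. On $e$, the vector $x+o_e$ decreases along $\pi_x$ in steps of at least $1/k$. We write $\hat s_e$ for the Lovász extension of $s_e^\pi$.

### 4.2 The algorithm

A round takes an integer gain $B\ge2$ and a tolerance $\tau\in(0,1]$. Set
$$\eta=\frac1{3kB},\qquad \beta=\Big\lceil 2\ln\frac{3kWn^2}{\tau}\Big\rceil,\qquad \mu=\frac{4\beta k^2}{\eta^2}=36\beta k^4B^2,\qquad Q=\frac{\mu k^2}{\eta}.$$
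Below, $a$ ranges over the pairs with $A(a)>0$.

**Round$(\pi,B,\tau)$**

1. *Sweep.* Compute $g$ and $A$.
2. *Sample.* For each $a$, independently draw a Poisson$(\mu)$ number of hyperedges, choosing $e$ with probability $c_e(a)/A(a)$. Let $\nu_e$ be the total number of copies of $e$ drawn, and let $\lambda_e=\mu\sum_a c_e(a)/A(a)$ be its mean. Each copy has weight $t_e=\lceil(1+\eta)Q/\lambda_e\rceil$.
3. *Perturb.* For each $a$, independently draw $\xi(a)\in\{0,\dots,\mu A(a)\}$ with $\Pr[\xi(a)=j]\propto\exp\big(\beta j/(\mu A(a))\big)$.
4. *Relabel.* Find the coordinatewise least minimizer $x\in\{0,\dots,h\}^V$ of
$$\Psi(x)=Q\langle g,x\rangle+\sum_e\nu_et_e\,\hat s_e(x+o_e)+\sum_{(u,v)}\xi(u,v)\,(x_v-x_u)_+ .$$
Return $\pi'=\pi_x$ and $T=T_x$.

When passes are scarce, we end with the following step, which takes a guess $\Gamma$ for the potential.

**Finish$(\pi,\Gamma)$**

1. Compute $g$ and $A$. For each $a$, store the first $k^2\Gamma$ hyperedges with $c_e(a)>0$, or all of them if there are fewer.
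2. Let $A^\circ=A-\sum_{e\text{ stored}}c_e$. Return a minimizer, and the minimum value, of
$$F^+(S)=g(S)+\sum_{e\text{ stored}}s_e^\pi(S)+A^\circ[S].$$

We assume exact draws from the distributions above. Approximate draws add their total variation error to the failure probability.

### 4.3 Toy Example

Take a unit all-or-nothing hyperedge on nodes $1,2,3,4$, in that order. Its greedy vector is $(1,0,0,-1)$. The pairs $(1,2)$, $(1,3)$, $(2,4)$ and $(3,4)$ have capacity 1, and $(1,4)$ has capacity 2. If $S^*$ contains only node 2 of this hyperedge, the slack is 1.

The labels $(0,1,0,0)$ give the ordering $2,1,3,4$, under which that slack is 0. The new greedy vector $(0,1,0,-1)$ differs from the old one by one unit moved along the pair $(1,2)$. So if we add a sampled copy of weight $t$ and lower $\xi(1,2)$ by $t$, the two effects on these labels cancel. Our analysis extends this cancellation to all labels and all splitting functions.

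### 4.4 Analysis

The proofs are in the supplementary material. The main estimate says that a round divides the potential by $B$.

**Theorem 1 (one round).** *For every ordering $\pi$ and every $S\subseteq V$, the output of Round$(\pi,B,\tau)$ satisfies*
$$k\big(\mathbb E\,F(T)-F(S)\big)+\mathbb E\,\Phi_{\pi'}(S)\le \frac{\Phi_\pi(S)}{B}+\tau .$$

**Theorem 2 (matrix-sized samples).** *Let $\delta\in(0,1)$. Starting from any ordering, run $\lceil\log_2(W/\delta)\rceil+1$ rounds with $B=2$ and $\tau=\delta/2$. The last set $T$ minimizes $F$ with probability at least $1-\delta$. Each round draws $O(k^4N\log(nW/\delta))$ hyperedges in expectation.*

**Theorem 3 (any number of passes).** *For every $p\ge1$, there is an algorithm that makes at most $p$ passes over the hyperedges, in any order, and returns a minimizer of $F$ and its value with probability at least $4/5$. It stores*
$$O\big(k^4\,N\,W^{2/(p+1)}\log(nW)\big)$$
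*hyperedges and integers of $O(\log(nW))$ bits.*

**Theorem 4 (the exponent is optimal).** *Fix $p\ge1$ and $k\ge3$. For infinitely many $n$ there is $W=\Theta(n^{(k-2)(p+1)/2+p})$ with the following property. Any $p$-pass algorithm that finds, with probability at least $2/3$, a minimum $s$–$t$ cut in all-or-nothing hypergraphs with $n$ nodes, rank at most $k$ and total weight at most $W$ must use*
$$\Omega(n^{k-2})=\Omega\big(W^{2/(p+1)}/n^2\big)$$
*bits of memory. The same bound holds for simple unweighted hypergraphs of rank $O(kp)$ with at most $W$ hyperedges.*

On these instances the two bounds differ by a factor $\tilde O(n^4)$, however large the fixed rank is. Hence no $p$-pass algorithm uses memory $n^{c}\,W^{2/(p+1)-\varepsilon}$ for constants $c$ and $\varepsilon>0$ independent of the rank.

The factor $N$ in Theorem 3 cannot be replaced by $n^{2-\varepsilon}$ either. Directed reachability is a special case with $W\le n^2$, and it needs $n^{2-o(1)}$ memory in any constant number of passes (Chen et al., 2021).

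### 4.5 Theoretical Challenges

- **Recovering an ordering.** A cut does not say how to order the nodes on each side, and nodes with equal labels may exchange flow that no ordering records. The offsets make the optimality of $x$ control a $1/k$ share of each sampled hyperedge's slack under $\pi_x$ (Lemma 3).
- **Overfitting.** The new ordering is fitted to the sample, so it could behave badly on unsampled hyperedges. A union bound would have to cover $n!$ orderings. We instead show that adding one hyperedge to the sample barely lowers the probability of any outcome (Lemmas 1 and 2).
- **The exponent in the lower bound.** Encoding a table of $D$ pointers directly multiplies the weights by about $D$. Encoding it through its Fourier coefficients multiplies them by only about $\sqrt D$. This matches the algorithm, which gains a factor $B$ from about $B^2$ samples per pair.

### 4.6 Running Time and Space Discussion

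For general splitting functions, every step takes time polynomial in the input and sample sizes, by submodular and $L^\natural$-convex minimization (Murota, 2003, Chapter 10). For all-or-nothing functions, relabeling is one minimum-cost flow problem with $O(N+k^2\sum_e\nu_e)$ arcs. This gives a linear-time algorithm for dense hypergraphs.

**Corollary 5.** *Fix $\varepsilon>0$. Consider an all-or-nothing hypergraph of size $P=\sum_e|e|$, with $W\le P^{O(1)}$ and $k^6N\le P^{1-\varepsilon}$. A minimizer of $F$ can be found with probability at least $2/3$ in expected time $O(P)$.*

## 5 Applications to Motif Clustering

### 5.1 Strongly Local Cut Improvement

Given a reference set $R$, local cut improvement (Orecchia and Zhu, 2014; Veldt et al., 2020) minimizes the ratio of the cut of $S$ to $\mathrm{vol}(S\cap R)-\gamma\,\mathrm{vol}(S\setminus R)$. Testing a candidate ratio $\phi$ means minimizing $F$ with $w=-\phi d$ on $R$ and $w=\phi\gamma d$ elsewhere, after scaling to integers.

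**Theorem 6.** *Let $R=\{v:w(v)<0\}$ be given and nonempty. Suppose $w(v)\ge\alpha d(v)$ outside $R$, where $\alpha\in(0,1]$. Put $U=\mathrm{vol}(R)+2|w(R)|/\alpha$. Then minimizing $F$ reduces to $O(\alpha^{-1}\log U)$ problems of the same form. Each involves only the hyperedges meeting a set of volume at most $U$, and no other hyperedge is read.*

For the test above with $\phi\gamma\le1$, the explored set has volume at most $(1+2/\gamma)\,\mathrm{vol}(R)$. If we solve each problem by Theorem 2 and regenerate the instances in each round, memory is governed by the motif matrix of the explored hyperedges. For $k$-cliques in a graph of maximum degree $\Delta$, with $k$ fixed, this is $\tilde O(\Delta^2)$ per explored node. The motif volume per node can be of order $\Delta^{k-1}$.

### 5.2 Motifs That Are Never Listed

A round needs only counts and samples, so it need not visit every hyperedge. In the next result, instances are homomorphisms, such as walks or closed walks of a given length.

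**Corollary 7.** *Fix a tree or cycle $M$, and let $G$ be a graph with $n$ nodes and $m\ge n$ edges. Form one unit all-or-nothing hyperedge from the image of each homomorphism $M\to G$. Then $F$ can be minimized with high probability in time $O(nm\log n)+n^{2+o(1)}$.*

For comparison, a flow network on these hyperedges can have size of order $n^{|M|}$, and general submodular minimization uses $\tilde O(n^2)$ separate motif counts.

## 6 Discussion

Exact motif cuts do not require a flow on every motif instance. A node ordering records enough progress, and a sample of about the size of the motif matrix is enough to improve it.

Our results are theoretical. The constants are not tuned, and we report no experiments. The results concern cut improvement from a reference set and do not address recovery from a single seed. We leave open the best polynomial factor between Theorems 3 and 4, and whether a deterministic algorithm can attain the same trade-off.

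## 7 Supplementary Material

### 7.1 Standard facts

Fix $\pi$ and write $s_e=s_e^\pi$. By the greedy theorem (Edmonds, 1970),
$$\hat s_e(y)=\max_\sigma\,\langle r_e^\sigma-r_e^\pi,\,y\rangle, \tag{2}$$
and the maximum is attained by every ordering $\sigma$ along which $y$ is nonincreasing on $e$. So $\hat s_e$ is sublinear, $\hat s_e(1_S)=s_e(S)$, and $\hat s_e$ is additive on vectors sorted by a common ordering. The same properties hold for $(y_v-y_u)_+$, the Lovász extension of a directed edge.

Let $E_j=\{v\in e:k\,o_e(v)\ge j\}$. For integer $x$, the vectors $x+1_{E_j}$, for $j=1,\dots,k$, are all sorted by $\pi_x$ on $e$ and sum to $k(x+o_e)$. Therefore
$$k\,\hat s_e(x+o_e)=\sum_{j=1}^k\hat s_e(x+1_{E_j}). \tag{3}$$

Thus $\Psi$ is a linear function plus a nonnegative combination of integer translates of Lovász extensions of submodular functions. On an integer box, such a function is $L^\natural$-convex, and we use two consequences (Murota, 2003, Chapter 7).

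- Its minimizers are closed under coordinatewise minimum.
- A point $x$ is a minimizer if no feasible point $x\pm1_S$ has a smaller value.

Since $k\Psi$ is integer valued, the least minimizer of $\Psi$ is the unique minimizer of the $L^\natural$-convex function
$$\Psi^\circ(x)=k(nh+1)\Psi(x)+\sum_v x_v.$$
We denote it by $X(\nu,\xi)$.

The counts $\nu_e$ are independent Poisson variables with means $\lambda_e\le\mu k^2=\eta Q$. Hence, when $\lambda_e>0$,
$$(1+\eta)Q\le\lambda_et_e\le(1+2\eta)Q. \tag{4}$$

### 7.2 Proof of Theorem 1

The first lemma is an exchange property in the spirit of Brualdi (1969). A change of greedy vector can be routed using only pairs whose order is reversed.

**Lemma 1.** *For every hyperedge $e$ and ordering $\sigma$, there is an integer flow $0\le\theta\le C_e$ with net inflow vector $r_e^\sigma-r_e^\pi$, such that $\theta(u,v)>0$ only if $v$ precedes $u$ in $\sigma$.*

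*Proof.* Work on the ground set $e$. The vector $b=r_e^\sigma-r_e^\pi$ is the greedy vector of $s_e$ under $\sigma$, and $b(e)=0$. Let $C^\uparrow(u,v)$ equal $C_e(u,v)$ if $v$ precedes $u$ in $\sigma$, and 0 otherwise. By the max-flow min-cut theorem, it suffices to show $b(S)\le C^\uparrow[S]$ for every $S\subseteq e$.

Since $s_e$ is nonnegative and submodular, both $s_e(Y\cap Z)$ and $s_e(Y\cup Z)$ are at most $s_e(Y)+s_e(Z)$.

List $S$ as $v_1,\dots,v_j$ in the order $\sigma$, and let $U_i$ be the nodes of $e\setminus S$ before $v_i$. For each $u\in e\setminus S$ after $v_i$, choose a set attaining $C_e(u,v_i)$. Let $Z_i$ be the intersection of these sets, or $e$ if there are none. Then
$$v_i\in Z_i\subseteq S\cup U_i,\qquad \sum_i s_e(Z_i)\le C^\uparrow[S].$$

Put $S_0=\emptyset$ and $S_i=S\cap(Z_1\cup\dots\cup Z_i)$, so that $S_i\supseteq\{v_1,\dots,v_i\}$. Consider the ordering
$$U_1,\ S_1,\ U_2\setminus U_1,\ S_2\setminus S_1,\ \dots,\ S_j\setminus S_{j-1},\ \text{the remaining nodes},$$
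where the nodes outside $S$ keep their order from $\sigma$. Each node outside $S$ retains all its predecessors, so by submodularity its greedy entry does not increase. The entries still sum to zero, so their sum over $S$ does not decrease. Therefore
$$b(S)\le\sum_i\big[s_e(U_i\cup S_i)-s_e(U_i\cup S_{i-1})\big].$$
Since $U_i\cup S_i=(U_i\cup S_{i-1})\cup Z_i$, the $i$th term is at most $s_e(Z_i)$. ∎

Choosing $\sigma$ with $S$ first recovers the inequality of Devanur et al. (2013):
$$s_e(S)\le C_e[S]\le c_e[S]. \tag{5}$$
In particular, if $\lambda_e=0$ then $f_e$ is modular and has zero slack under every ordering. We ignore such hyperedges.

Let $\mathcal G$ be the event that $\xi(a)\ge\mu A(a)/2$ for all $a$. Shifting a value below $\mu A(a)/2$ upward by the integer $\mu A(a)/2$ multiplies its probability by $\exp(\beta/2)$. Hence
$$\Pr[\mathcal G\text{ fails}]\le n^2\exp(-\beta/2)\le\frac{\tau}{3kW}. \tag{6}$$

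**Lemma 2.** *For every count vector $\nu$, hyperedge $e$ and label vector $x$,*
$$\Pr_\xi\big[X(\nu,\xi)=x\text{ and }\mathcal G\big]\le(1+\eta)\Pr_\xi\big[X(\nu+1_e,\xi)=x\big].$$

*Proof.* Take $\theta$ from Lemma 1 with $\sigma=\pi_x$, and let $b=r_e^{\pi_x}-r_e^\pi$. This flow does not depend on $\xi$. By $\theta\le c_e$ and (4),
$$\beta\sum_a\frac{t_e\theta(a)}{\mu A(a)}\le\frac{\beta t_e\lambda_e}{\mu^2}\le\frac{2\beta Q}{\mu^2}=\frac\eta2 . \tag{7}$$

Suppose $\xi\in\mathcal G$ and $X(\nu,\xi)=x$, and put $\xi'=\xi-t_e\theta$. By (7), $t_e\theta(a)\le\mu A(a)/2$ for every $a$, so $\xi'$ is a valid noise vector. Also by (7),
$$\Pr[\xi]\le\exp(\eta/2)\Pr[\xi']\le(1+\eta)\Pr[\xi'].$$
The map $\xi\mapsto\xi'$ is a translation and hence injective. It remains to show that $X(\nu+1_e,\xi')=x$.

The objective for $(\nu+1_e,\xi')$ equals the objective for $(\nu,\xi)$ plus $t_eK$, where
$$K(y)=\hat s_e(y+o_e)-\sum_{(u,v)}\theta(u,v)(y_v-y_u)_+ .$$
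If $\theta(u,v)>0$, then $u$ precedes $v$ in $\pi$ and follows it in $\pi_x$. Ties are broken by $\pi$, so $x_v\ge x_u+1$. For every $y=x\pm1_S$ we then have $y_v\ge y_u$ on the support of $\theta$, and the sum in $K(y)$ equals $\langle b,y\rangle$. By (2),
$$K(y)\ge\langle b,y+o_e\rangle-\langle b,y\rangle=\langle b,o_e\rangle=K(x).$$
So no feasible point $x\pm1_S$ improves on $x$ for the new function $\Psi^\circ$. That function is $L^\natural$-convex because $\xi'\ge0$, so $x$ is its unique minimizer. ∎

Define the sampled cut function
$$\tilde F(S)=Qg(S)+\sum_e\nu_et_es_e(S)+\xi[S].$$

**Lemma 3.** *If $x=X(\nu,\xi)$, then for every $S\subseteq V$,*
$$\tilde F(T_x)+\frac1k\sum_e\nu_et_e\,s_e^{\pi_x}(S)\le\tilde F(S).$$

*Proof.* We evaluate $\Psi$ outside the box by the same formula. Write $T=T_x$ and $y=x+1_S-1_T$. The interval defining $T$ has length at least 3. So $y$ lies in the box, and every entry of $y$ on $T$ exceeds every entry outside $T$ by at least 1. Offsets lie in $[0,1)$, so $y+o_e$ and $1_T$ are sorted by a common ordering, as are $y$ and $1_T$. Additivity and the optimality of $x$ give
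$$\Psi(x+1_S)=\Psi(y+1_T)=\Psi(y)+\tilde F(T)\ge\Psi(x)+\tilde F(T). \tag{8}$$

We now bound the same increment from above. On $e$, the vector $x+o_e+1_S/k$ is still nonincreasing along $\pi_x$. By (2),
$$\hat s_e(x+o_e+1_S/k)-\hat s_e(x+o_e)=\frac{(r_e^{\pi_x}-r_e^\pi)(S)}{k}=\frac{s_e(S)-s_e^{\pi_x}(S)}{k}.$$
By sublinearity, adding the remaining $(1-1/k)1_S$ increases $\hat s_e$ by at most $(1-1/k)s_e(S)$. The noise terms increase by at most $\xi[S]$ in total. Therefore
$$\Psi(x+1_S)-\Psi(x)\le\tilde F(S)-\frac1k\sum_e\nu_et_e\,s_e^{\pi_x}(S).$$
Combining this with (8) proves the lemma. ∎

*Proof of Theorem 1.* Fix $S$, write $X=X(\nu,\xi)$, and let
$$\ell_e(x)=s_e(T_x)+\frac1k\,s_e^{\pi_x}(S)\in[0,3\omega_e].$$
Independent Poisson counts satisfy $\mathbb E[\nu_e\,\varphi(\nu)]=\lambda_e\,\mathbb E[\varphi(\nu+1_e)]$ for every bounded $\varphi$. With Lemma 2, (4) and (6), this gives
$$\mathbb E[\nu_et_e\ell_e(X)]=\lambda_et_e\,\mathbb E\,\ell_e\big(X(\nu+1_e,\xi)\big)\ge Q\,\mathbb E[\ell_e(X)\mathbb 1_{\mathcal G}]\ge Q\Big(\mathbb E\,\ell_e(X)-\frac{\omega_e\tau}{kW}\Big).$$

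Since $\xi[T]\ge0$, the left side of Lemma 3 is at least $Qg(T)+\sum_e\nu_et_e\ell_e(X)$. Its expectation is therefore at least
$$Q\Big(\mathbb E\,F(T)+\frac1k\,\mathbb E\,\Phi_{\pi'}(S)-\frac\tau k\Big).$$

On the right side, (1) gives $\xi[S]\le\mu A[S]\le\eta Q\,\Phi_\pi(S)$. Together with (4), this yields
$$\mathbb E\,\tilde F(S)\le Q\big(F(S)+3\eta\,\Phi_\pi(S)\big).$$
Multiply both bounds by $k/Q$ and use $3k\eta=1/B$. ∎

### 7.3 Proofs of Theorems 2 and 3

Fix a minimizer $S^*$, and let $\Phi_j$ be the potential after $j$ rounds. We have $F(T)\ge F(S^*)$ and $\Phi_0\le2W$. Applying Theorem 1 conditionally on the earlier rounds gives
$$\mathbb E\,\Phi_j\le 2W/B^j+2\tau. \tag{9}$$

*Proof of Theorem 2.* For $j=\lceil\log_2(W/\delta)\rceil$, (9) gives $\mathbb E\,\Phi_j\le3\delta$. In the next round, Theorem 1 gives $\mathbb E[F(T)-F(S^*)]\le2\delta/k\le\delta$. This difference is a nonnegative integer, so it is zero with probability at least $1-\delta$. Each round draws at most $\mu N$ hyperedges in expectation. ∎

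*Proof of Theorem 3.* We may assume $p\le\max(1,\lceil\log_2W\rceil)$, since at that value $W^{2/(p+1)}\le4$. Set
$$B=\max(2,\lceil W^{1/(p+1)}\rceil),\qquad\tau=1,\qquad\Gamma=30B^2.$$
Run $p-1$ rounds and then Finish. By (9), $\mathbb E\,\Phi_{p-1}\le3B^2$, so $\Phi_{p-1}\le\Gamma$ with probability at least $9/10$.

By (5), $F^+\ge F$ always holds. If $\Phi_{p-1}\le\Gamma$, then $A[S^*]\le k^2\Gamma$ by (1). Capacities are integers, so at most $k^2\Gamma$ hyperedges contribute to any pair entering $S^*$, and all of them are stored. Hence $A^\circ[S^*]=0$ and $F^+(S^*)\le F(S^*)$. Every minimizer of $F^+$ then minimizes $F$, with the same value.

Finish takes one pass, and so does a round. In a round we accumulate $g$ and $A$ as the hyperedges arrive. When a pair $a$ first appears, we draw its Poisson number of slots. When $e$ arrives, it independently replaces the contents of each slot with probability $c_e(a)$ divided by the updated value of $A(a)$. At the end, the slots hold independent draws with the required distribution, and we can compute $t_e$ for the stored hyperedges.

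We abort if a round opens more than $2\mu N$ slots. This has probability at most $\exp(-\mu N/3)$ per round, and less than $1/10$ in total. The storage bound follows from $B^2\le4W^{2/(p+1)}$. ∎

### 7.4 Proof of Theorem 4

Let $q=k-2$, let $b$ be a power of 4, and put $\mathcal D=[b]^q$ and $D=b^q$. Choose independently and uniformly a pointer $y_1\in\mathcal D$, tables $\rho_2,\dots,\rho_p:\mathcal D\to\mathcal D$, and a table $\rho_{p+1}:\mathcal D\to\{0,1\}$. Set $y_i=\rho_i(y_{i-1})$. We build a hypergraph whose minimum cut reveals the bit $y_{p+1}$.

**Nodes.** Let $\mathsf H$ be a $b\times b$ Hadamard matrix. Besides the terminals $\mathsf s$ and $\mathsf t$, there are $p+1$ layers. Layer $i$ encodes a value $y$ by a subset $Y_i(y)$ of its nodes.

- A layer $i<p$ has nodes $(j,c,\epsilon)\in[q]\times[b]\times\{\pm1\}$, and $Y_i(y)=\{(j,c,\mathsf H(y(j),c)):j\in[q],\,c\in[b]\}$.
- Layer $p$ has nodes $(j,c)\in[q]\times[b]$, and $Y_p(y)=\{(j,y(j)):j\in[q]\}$.
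- Layer $p+1$ has one node $z^*$, with $Y_{p+1}(1)=\{z^*\}$ and $Y_{p+1}(0)=\emptyset$.

Each layer has at most $l=2qb$ nodes, so $n=\Theta(b)$. Put
$$\Lambda=2l(2^q+1)\sqrt D,\qquad a_i=3D\Lambda^{p-i}\ \ (i\le p),\qquad a_{p+1}=1.$$

**Hyperedges.** There is one group of hyperedges per layer. Group 1 joins each node of layer 1, with weight $a_1$, to $\mathsf s$ if the node lies in $Y_1(y_1)$ and to $\mathsf t$ otherwise.

For the middle groups, the functions $\chi_\zeta(y)=\prod_j\mathsf H(y(j),\zeta(j))$, for $\zeta\in\mathcal D$, form an orthonormal basis under the uniform measure on $\mathcal D$. Let $z$ be a node of layer $i$, where $2\le i\le p$. Define $\psi_z(y)=1$ if $z\in Y_i(\rho_i(y))$ and $\psi_z(y)=-1$ otherwise. Its coefficients $\hat\psi_z(\zeta)$ in this basis are multiples of $1/D$. By Parseval's identity and Cauchy–Schwarz, $\sum_\zeta|\hat\psi_z(\zeta)|\le\sqrt D$. For each such $z$, group $i$ contains:

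- the edge $\{z,\mathsf t\}$, with weight $a_i\sum_\zeta|\hat\psi_z(\zeta)|$;
- for each $\zeta$ with $\hat\psi_z(\zeta)\ne0$, and each $\epsilon\in\{\pm1\}^q$ whose product is the sign of $\hat\psi_z(\zeta)$, a hyperedge of weight $2a_i|\hat\psi_z(\zeta)|$. It consists of $\mathsf s$, $z$, and the nodes $(j,\zeta(j),\epsilon_j)$, $j\in[q]$, of layer $i-1$.

Group $p+1$ contains the edge $\{z^*,\mathsf t\}$ with weight 1. For each $y$ with $\rho_{p+1}(y)=1$, it also contains $\{\mathsf s,z^*\}\cup Y_p(y)$ with weight 2.

All weights are integers, and the rank is at most $q+2=k$. Group $p+1$ weighs at most $2D+1<a_p$, and a middle group $i$ weighs at most $a_i\Lambda/2$. By downward induction, the groups after $i$ together weigh less than $a_i$. The total weight is therefore at most
$$W=(l+1)a_1=\Theta\big(b^pD^{(p+1)/2}\big),\qquad\text{and so}\quad D=\Omega\big(W^{2/(p+1)}/n^2\big).$$

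**The minimum cut.** We claim that $S^\circ=\{\mathsf s\}\cup\bigcup_iY_i(y_i)$ is the unique minimum cut. Suppose a cut $S$ agrees with $S^\circ$ on layer $i-1$, where $2\le i\le p$. Fix a node $z$ of layer $i$ and an index $\zeta$ with $\hat\psi_z(\zeta)\ne0$. Among the corresponding hyperedges, exactly one has all its nodes from layer $i-1$ in $S$ if $\chi_\zeta(y_{i-1})=\operatorname{sgn}\hat\psi_z(\zeta)$, and none does otherwise. So moving $z$ into $S$ changes the cost of group $i$ by
$$a_i\sum_\zeta|\hat\psi_z(\zeta)|\Big(1-2\cdot\mathbb 1\big[\chi_\zeta(y_{i-1})=\operatorname{sgn}\hat\psi_z(\zeta)\big]\Big)=-a_i\psi_z(y_{i-1}).$$
Thus each node of layer $i$ on which $S$ disagrees with $S^\circ$ adds $a_i$ to the cost of group $i$. The same statement is immediate for $i=1$ and $i=p+1$.

Now take any cut $S\ne S^\circ$, and let $i$ be the first layer where they differ. Earlier groups cost the same for both. Group $i$ costs at least $a_i$ more for $S$, and later groups save less than $a_i$. This proves the claim.

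**Memory.** The rest is the pointer chasing argument of Nisan and Wigderson (1993), in the multi-player setting of Guha and McGregor (2009). We include it for completeness.

Present the groups in the order $p+1,p,\dots,1$. Player $i$ holds $\rho_i$, or $y_1$ if $i=1$, and so knows group $i$. An algorithm with $L$ bits of memory gives a protocol in which, in every pass, each player writes the memory state on a blackboard. By averaging, we fix the random coins so that the success probability over the inputs is at least $2/3$. In pass $i$, we also make player $i$ write $y_i$ just before its usual message. It can do so because $y_{i-1}$ is already on the board. The board holds at most $L'=p(p+1)L+p\log_2D$ bits.

For $i\le p$, let $\Pi_i$ be the board just before $y_i$ is written, and let $\Pi_{p+1}$ be the final board. Let $\Delta_i$ be the expected total variation distance from uniform of $y_i$ given $\Pi_i$. Player 1 has not written in $\Pi_1$, so $\Delta_1=0$.

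Given any prefix of the board, the inputs remain independent, and the conditional law of an input changes only when its owner writes. Player $i+1$ does not write between $\Pi_i$ and $\Pi_{i+1}$. Let $\Delta(y,\Pi_i)\in[0,1]$ be the distance from uniform of $\rho_{i+1}(y)$ given $\Pi_i$. Then
$$\Delta_{i+1}=\mathbb E\,\Delta(y_i,\Pi_i)\le\Delta_i+\frac1D\sum_y\mathbb E\,\Delta(y,\Pi_i).$$
The entries of $\rho_{i+1}$ are independent, so $\sum_yI(\rho_{i+1}(y);\Pi_i)\le L'$. By Pinsker's and Jensen's inequalities, the last term above is at most $\sqrt{L'/D}$.

The final board determines the output, so the success probability is at most
$$\tfrac12+\Delta_{p+1}\le\tfrac12+p\sqrt{L'/D}.$$
Hence $L'\ge D/(36p^2)$ and $L=\Omega(D)=\Omega(n^{k-2})$.

**Removing weights.** Every hyperedge contains exactly one terminal. Add $n$ dummy nodes for each terminal, and choose $c=O(kp)$ with $\binom nc\ge W$. Replace a hyperedge of weight $\omega$ by $\omega$ unit copies, each padded with a different $c$-subset of its terminal's dummies. Moving the dummies to the side of their terminal never increases a cut, and afterwards the cut has its original value. So every minimum cut still restricts to $S^\circ$. ∎

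### 7.5 Proofs of Corollaries 5 and 7

For an all-or-nothing hyperedge, $\hat s_e(y)=\omega_e(\max_ey-\min_ey)-\langle r_e^\pi,y\rangle$. Also $(x_v-x_u)_+=\max(x_u,x_v)-x_u$. Expand $\Psi^\circ$ using (3), and introduce one variable for each maximum and minimum. We obtain a linear program with $O(N+k^2\sum_e\nu_e)$ difference and bound constraints, all with integer right-hand sides.

This program has integer optimal solutions and is dual to a minimum-cost flow problem. An optimal flow, followed by shortest paths in its residual graph, gives the labels. For polynomially bounded data, both computations take almost-linear time with high probability (Chen et al., 2022).

*Proof of Corollary 5.* Use Theorem 3 with a constant $p$ for which $B^2=O(P^{\varepsilon/2})$. A hyperedge $e$ has $O(|e|)$ nonzero capacities. Using hashing, one round computes $g$, $A$, and a list of contributing hyperedges with prefix sums for each pair, in expected time $O(P)$. Each sample then takes one binary search. The flow problems, including the gadget network for Finish, have size $O(k^6NB^2\log P)=P^{1-\Omega(1)}$. So sampling and solving take time $o(P)$. ∎

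*Proof of Corollary 7.* Let $k=|M|$, which bounds the rank. View an instance $e$ as a $k$-tuple, and let $\mathrm{mult}_e(v)$ count the positions holding $v$. For $u\ne v$, use
$$c_e(u,v)=\mathbb 1[u\text{ is first in }e]\,\mathrm{mult}_e(v)+\mathbb 1[v\text{ is last in }e]\,\mathrm{mult}_e(u),$$
where first and last refer to $\pi$. Then $c_e\ge C_e$. If $S$ splits $e$, then $s_e(S)=\mathbb 1[\text{first}\notin S]+\mathbb 1[\text{last}\in S]$, so $c_e[S]\le ks_e(S)$. Otherwise $c_e[S]=0$. Thus (1) holds.

Fix a node $u$ and a position $i$. Consider the instances whose first node under $\pi$ is $u$, and whose earliest position holding $u$ is $i$. These conditions, together with the edges of $M$ at $i$, only restrict each other position to a list of allowed nodes. The remaining pattern $M-i$ is a forest.

For each position $j\ne i$, run the standard dynamic program on this forest, rooting the component of $j$ at $j$. In time $O(m)$, it counts, for every $v$, the instances with $v$ at position $j$. With prefix sums, it also draws a uniform such instance in time $O(\log n)$. The same works when $u$ is the last node.

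These counts give $g$ and $A$ in time $O(nm)$. To sample for a pair, choose one of the constantly many classes above in proportion to its size, and then draw uniformly from that class. Since $N\le n^2$ and $W\le n^k$, a round takes time $O(nm)+n^{2+o(1)}$. Theorem 2 uses $O(\log n)$ rounds. ∎

### 7.6 Proof of Theorem 6

We grow an explored set by repeated cuts, as Veldt et al. (2020) do. To bound the number of repetitions, we halve the positive node weights. Let $w'=w$ on $R$ and $w'=w/2$ elsewhere.

Start with $X_0=R$. Let $f_j$ be the sum of $f_e$ over the hyperedges meeting $X_j$, let $S_j$ minimize $G_j=w'+f_j$, and put $X_{j+1}=X_j\cup S_j$. The function $2G_j$ has the form of Section 3. Nodes outside $R$ that lie in none of these hyperedges have nonnegative weight and can be omitted.

**The explored set stays small.** We show by induction that
$$w'(Z\cap X_j)\le f_j(V\setminus Z)\qquad\text{for all }Z\subseteq V. \tag{10}$$
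For $j=0$, the left side is nonpositive. For the inductive step, the optimality of $S_j$ gives
$$w'(Z\cap S_j)\le f_j(S_j\setminus Z)-f_j(S_j).$$
Applying (10) to $Z\setminus S_j$ gives
$$w'\big((Z\setminus S_j)\cap X_j\big)\le f_j\big((V\setminus Z)\cup S_j\big).$$
Adding these and using submodularity, we get $w'(Z\cap X_{j+1})\le f_j(V\setminus Z)\le f_{j+1}(V\setminus Z)$.

With $Z=V$, (10) gives $w'(X_j)\le0$. So $\alpha\,\mathrm{vol}(X_j\setminus R)\le2|w(R)|$, and $\mathrm{vol}(X_j)\le U$.

**The explored set soon contains a minimizer.** Let $S^*$ minimize $F$, and put $u_j=\mathrm{vol}(S^*\setminus X_j)$. Since $w(S^*)\le F(S^*)\le0$, we have $u_0\le|w(R)|/\alpha\le U$.

Submodularity and the optimality of $S_j$ give $G_j(S^*)\ge G_j(S^*\cap S_j)$. We also have $F(S^*)\le F(S^*\cap S_j)$. Subtracting,
$$(F-G_j)(S^*)\le(F-G_j)(S^*\cap S_j).$$
The function $F-G_j$ consists of half the weights outside $R$ and the splitting functions of the hyperedges that miss $X_j$. On a set $Z$, those splitting functions sum to a value between 0 and $\mathrm{vol}(Z\setminus X_j)$. Therefore
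$$\frac\alpha2\,u_{j+1}\le\frac12\,w\big(S^*\setminus(S_j\cup R)\big)\le\mathrm{vol}\big((S^*\cap S_j)\setminus X_j\big)=u_j-u_{j+1}.$$

So $u_{j+1}\le u_j/(1+\alpha/2)$, and the integer $u_J$ is zero for some $J=O(\alpha^{-1}\log U)$ that depends only on $\alpha$ and $U$. The nodes of $S^*\setminus X_J$ then have degree zero and nonnegative weight, so $S^*\cap X_J$ is also a minimizer. We finish by minimizing $w+f_J$ with all nodes outside $X_J$ forced out of the set. ∎
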